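\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\begin{center}
{\bf\LARGE Quadratic Variance Function (QVF) DAG Models\\[4pt]
with Hidden Confounders: Identifiability and\\[4pt]
Learning via UnderDispersion Peeling (UDP)}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Learning a causal DAG from counts and other data with signal-dependent noise is a basic problem in causal inference. Park and Raskutti showed that overdispersion identifies the graph when each conditional variance is a known quadratic function of the mean. However, their argument excludes hidden variables, which also produce overdispersion. We remove this restriction. First, we prove that generalized linear DAG models with Poisson, negative binomial and gamma nodes remain identifiable when a hidden random vector, with unknown law and arbitrary dependence, is added to the natural parameters. The graph, all coefficients and the law of the hidden vector are determined as soon as its tails are lighter than Poisson. This threshold is sharp, and no instrument, proxy, sparsity, faithfulness or genericity is needed. If a causal ordering is known, a one-sided exponential moment suffices. Second, for general QVF DAG models with arbitrary mechanisms and arbitrary hidden variables, we determine exactly which nodes must be ancestors of a given set: a peeling rule based on \emph{under}dispersion is sound and complete. Third, we give a polynomial-time version of this rule that controls false causal claims at every sample size. If every edge has underdispersion gap $\Delta$, it recovers all ancestral relations among $p$ nodes from $O(\Delta^{-2}\log p)$ samples, which is optimal.
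\end{abstract}

\section{Introduction}

Directed acyclic graphical (DAG) models describe causal relations among many variables. In genomics, epidemiology and other fields these variables are often counts or waiting times, whose noise level depends on their mean. For such data Park and Raskutti~\cite{PR} introduced quadratic variance function (QVF) DAG models and proved that they are identifiable. A node obeys its variance function once its parents are conditioned on, and it is overdispersed if a parent is omitted. This reveals a causal ordering.

The argument needs every cause of every node to be observed. A hidden cause also leaves a node overdispersed, and a recent review~\cite[Section 5.3]{Ni} points to this as a limitation of the approach. Three questions arise: (1) whether the graph and the causal effects are still identifiable when any pair of nodes may be confounded; (2) what the variance function alone implies about causation; and (3) whether these implications can be learned reliably when the number of nodes $p$ exceeds the sample size $n$.

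Our main result, Theorem~\ref{ThmMain}, answers the first question for the exponential family models of~\cite{PR}. We replace their constant intercepts by a hidden random vector of unknown law. For Poisson, negative binomial and gamma nodes, in any combination, the observed distribution determines the entire model, and hence every interventional distribution, provided that the hidden vector has tails lighter than Poisson. The conclusion can fail for Poisson tails, and it fails for binomial nodes. Theorem~\ref{ThmComplete} answers the second question by characterizing the causal orderings and ancestors implied by a QVF model with unrestricted hidden variables. Theorems~\ref{ThmUpper} and~\ref{ThmLower} answer the third.

Our results rest on two ideas: \emph{underdispersion} and \emph{rigidity}. Given any set of non-descendants, the law of a node is a mixture of laws from its own family, whatever is hidden. Mixing can only add dispersion, so a deficit of dispersion shows that one has conditioned on an effect. This orients the graph. Rigidity means that the probabilities of a mixture are values of an analytic function of controlled growth. We show that this prevents a confounder from imitating any change in an edge coefficient.

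A number of papers extend~\cite{PR} to further families and mechanisms in the absence of hidden confounders~\cite{ParkPark,ChoiNi,Bodik,Gao,Deng}. Work that allows confounding in generalized linear, count or heteroscedastic models relies on instruments~\cite{WangShenPan}, interventions~\cite{ZhangLi} or auxiliary variables~\cite{Zou}, or treats three-variable structures in branching models (Qiao et al., as described in~\cite{Gao}). Conditional independence identifies only an equivalence class~\cite{Zhang}, and says nothing when all pairs are confounded. Results for additive noise restrict the confounding to independent non-Gaussian sources~\cite{Hoyer}, to non-adjacent pairs~\cite{WangDrton}, or to Gaussian errors with sublinear mechanisms~\cite{LiShenPan}. To our knowledge, no earlier result identifies a QVF DAG model from observational data alone under nonparametric confounding of all its nodes. The closest result in spirit is that of Elbers and Ridder~\cite{Elbers}, who separate duration dependence from unobserved heterogeneity using a moment condition and an exogenous covariate. The use of underdispersion to rule out a Poisson mixture is classical in quantum optics~\cite{Mandel}, and removing sinks by residual variance is familiar from unconfounded linear models~\cite{Ghoshal,Chen}.

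In Section~\ref{SecId} we define the models and state the identifiability theorems. Section~\ref{SecAlg} presents the UnderDispersion Peeling (UDP) algorithm with its computational and statistical guarantees. Section~\ref{SecEx} gives exact examples that show the role of each assumption. The longer proofs are in the Appendix.

\section{QVF DAG Models with Hidden Confounders and Identifiability}
\label{SecId}

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$. We write $\pa(j)$ for the parents of $j$, and $\an(S)$ or $\an_G(S)$ for a set $S$ together with its ancestors. A \emph{causal ordering} of $G$ places every node after its parents.

A \emph{DAG model with hidden variables} consists of a random element $U$ of a standard Borel space and probability kernels $K_j(\cdot\mid x_{\pa(j)},u)$. One draws $U$ and then, along a causal ordering, draws $X_j$ from $K_j(\cdot\mid X_{\pa(j)},U)$. Only $X=(X_1,\dots,X_p)$ is observed. If $B\subset V$ contains neither $j$ nor a descendant of $j$, the local Markov property gives
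\begin{equation}\label{EqMarkov}
X_j\mid (X_B,X_{\pa(j)},U)\ \sim\ K_j(\cdot\mid X_{\pa(j)},U).
\end{equation}
This definition includes hidden mediators. It suffices to let $U$ collect the exogenous noises of all hidden nodes, and to draw $k\to j$ whenever a directed path from $k$ to $j$ has only hidden interior nodes.

\subsection{QVF and NEF-QVF DAG models with hidden variables}

As in~\cite{PR}, each node has a known variance function
\[
q_j(m)=\beta_{j0}m+\beta_{j1}m^2,\qquad \beta_{j1}>-1.
\]
The variable $X_j$ takes values in a Borel set $\mathcal X_j\subset\mathbb R$ on which $q_j\ge0$. In a \emph{QVF DAG model with hidden variables}, the law $K_j(\cdot\mid X_{\pa(j)},U)$ almost surely has variance $q_j(\mu_j)$, where $\mu_j$ is its mean. Nothing else is assumed about the kernels.

The main examples are natural exponential families (NEF), that is, laws $Q(\eta)$ with density $h(x)e^{\eta x-A(\eta)}$. Table~\ref{Tab} lists those of~\cite{PR} that have unbounded support. The case $r=1$ gives the geometric and exponential distributions.

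\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}\hline
Family & $h(x)$ & $A(\eta)$ & range of $\eta$ & $(\beta_0,\beta_1)$\\ \hline
Poisson & $1/x!$ & $e^\eta$ & $\mathbb R$ & $(1,0)$\\
Negative binomial & $\binom{x+r-1}{x}$ & $-r\log(1-e^\eta)$ & $\eta<0$ & $(1,1/r)$\\
Gamma & $x^{r-1}/\Gamma(r)$ & $-r\log(-\eta)$ & $\eta<0$ & $(0,1/r)$\\ \hline
\end{tabular}
\caption{The NEF-QVF families of Theorem~\ref{ThmMain}.}\label{Tab}
\end{table}

Assign to each node a known family $Q_j$ from Table~\ref{Tab}. A \emph{confounded NEF-QVF DAG model} is given by
\begin{equation}\label{EqGLM}
X_j\mid(X_{\pa(j)},U)\sim Q_j(\eta_j),\qquad
\eta_j=U_j+\sum_{k\in\pa(j)}\theta_{jk}X_k,\qquad
U=(U_1,\dots,U_p)\sim\nu .
\end{equation}
The edge $k\to j$ is present exactly when $\theta_{jk}\neq0$. At negative binomial and gamma nodes we require $U_j<0$ and $\theta_{jk}\le0$, so that $\eta_j$ stays in range. We write $\Theta=(\theta_{jk})$ and denote the law of $X$ by $P_{\Theta,\nu}$. A point mass $\nu$ gives the model of~\cite{PR}. Here $\nu$ is unknown, so the $U_j$ may be nonlinear functions of any number of hidden causes.

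We call a Poisson node $k$ a \emph{gamma--Poisson node} if $U_k=U_k^0+\log\xi_k$, where $\xi_k$ is a gamma variable independent of $(U_k^0,U_{V\setminus k})$. This is negative binomial regression with the log link, and its dispersion need not be known.

\subsection{Identifiability of confounded NEF-QVF DAG models}

For intuition, take two confounded Poisson nodes and three models: $\mathcal M_1$ has no edge, $\mathcal M_2$ has the edge $1\to2$ with coefficient $\theta$, and $\mathcal M_3$ has the edge $2\to1$. Both nodes are overdispersed in all three. Under $\mathcal M_1$ and $\mathcal M_3$, however, $X_1$ given $X_2$ is a Poisson mixture. Hence $x\mapsto x!\,\Prob(X_1=x,X_2=y)$ is a moment sequence, and so it is log-convex. Under $\mathcal M_2$,
\[
x!\,\Prob(X_1=x,X_2=0\mid U)=\exp\big(U_1x-e^{U_1}-e^{U_2+\theta x}\big)
\]
is strictly log-concave. The question is whether averaging over $U$ can restore the mixture property for all $y$ at once. We will see that it can, but only if $U$ has a tail at least as heavy as that of a Poisson variable.

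We say that a real random variable $Z$ has a \emph{light upper tail} if
\[
\frac{-\log\Prob(Z>t)}{t\log t}\longrightarrow\infty\qquad(t\to\infty),
\]
and a \emph{light lower tail} if $-Z$ has a light upper tail. For a positive multiple of a Poisson variable the limit is finite.

\begin{assumption}[Tail assumption]\label{AssTail}
(a) Every $U_j$ has a light upper tail. (b) For every edge $j\to k$ with $\theta_{kj}<0$, either $U_j$ has a light lower tail or $k$ is a gamma--Poisson node.
\end{assumption}

The assumption holds whenever $\E\exp(|U_j|^a)<\infty$ for all $j$ and some $a>1$. It limits neither the variance of the confounders nor their dependence. Competing models need to satisfy much less. We call $\nu$ \emph{admissible} if $\max_j\E e^{\epsilon U_j}<\infty$ for some $\epsilon>0$. This is automatic at negative binomial and gamma nodes. At a Poisson node it asks that the hidden rate multiplier $e^{U_j}$ have a finite moment of some positive order.

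\begin{theorem}[Identifiability under hidden confounding]\label{ThmMain}
Consider two models~\eqref{EqGLM} with DAGs $G,G'$ and admissible laws $\nu,\nu'$, and suppose that $P_{\Theta,\nu}=P_{\Theta',\nu'}$. Then
\[
G=G',\qquad \Theta=\Theta',\qquad \nu=\nu'
\]
under either of the following conditions:
\begin{itemize}
\item[(a)] $(\Theta,\nu)$ satisfies Assumption~\ref{AssTail};
\item[(b)] $G$ and $G'$ have a common causal ordering.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{AppMain}. The theorem holds at every value of $\Theta$ and for every graph, including the complete one. Part (b) applies, for instance, when the variables are ordered in time. It also shows that no distribution has more than $p!$ admissible representations. The proof of (a) gives more than is stated: every ancestral relation of $G$ is present in every DAG model with hidden variables that has law $P_{\Theta,\nu}$ and kernels in the families $Q_j$, however its parameters depend on the parents and on $U$.

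Examples~\ref{ExAuto}--\ref{ExBin} show that the threshold $t\log t$ is sharp, that admissibility cannot be dropped, and that binomial nodes cannot be included. Theorem~\ref{ThmMain} is a population statement, and we claim no rate for estimating $\Theta$ or $\nu$.

\subsection{Identifiability of general QVF DAG models}

We now assume only the variance functions and that $\E X_j^2<\infty$ for all $j$. For a $\sigma$-field $\mathcal A$, put
\[
s_j(\mathcal A)=\var(X_j\mid\mathcal A)-q_j\big(\E(X_j\mid\mathcal A)\big),
\qquad
\ell_j(x,c)=(x-c)^2-\frac{q_j(x)}{1+\beta_{j1}}.
\]
Up to a positive factor, $s_j$ is the overdispersion score of~\cite{PR}. We have $\E(q_j(X_j)\mid\mathcal A)=q_j(\E(X_j\mid\mathcal A))+\beta_{j1}\var(X_j\mid\mathcal A)$. Therefore every square-integrable, $\mathcal A$-measurable $c$ satisfies
\begin{equation}\label{EqLoss}
\E\big(\ell_j(X_j,c)\mid\mathcal A\big)=\frac{s_j(\mathcal A)}{1+\beta_{j1}}+\big(\E(X_j\mid\mathcal A)-c\big)^2 .
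\end{equation}
For $B\subset V\setminus j$, we say that $j$ is \emph{underdispersed given $B$} if $s_j(\sigma(X_B))<0$ with positive probability.

\begin{proposition}\label{PropUnder}
In a QVF DAG model with hidden variables, let $j$ be underdispersed given $B$. Then $j$ is underdispersed given every $B'$ with $B\subset B'\subset V\setminus j$, and $B$ contains a descendant of $j$.
\end{proposition}

\begin{proof}
Let $\mathcal A=\sigma(X_B)\subset\mathcal A'$. Applying~\eqref{EqLoss} to both $\sigma$-fields with $c=\E(X_j\mid\mathcal A)$ gives $s_j(\mathcal A)\ge\E(s_j(\mathcal A')\mid\mathcal A)$. The choice $\mathcal A'=\sigma(X_{B'})$ proves the first claim. If $B$ contained no descendant of $j$, then $\mathcal A'=\sigma(X_B,X_{\pa(j)},U)$ would have $s_j(\mathcal A')=0$ by~\eqref{EqMarkov}, and so $s_j(\mathcal A)\ge0$.
\end{proof}

This suggests the following \emph{peeling} procedure for a target set $S\subset V$. Start from $H=V$. As long as some $j\in H\setminus S$ is not underdispersed given $H\setminus j$, delete one such $j$ from $H$. The final set does not depend on the choices made (Lemma~\ref{LemPeel}), and we denote it by $\cl(S)$. It is a function of the observed law $P$ alone. We call a DAG \emph{compatible} if it carries a QVF DAG model with hidden variables whose observed law is $P$.

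\begin{theorem}[Completeness of underdispersion]\label{ThmComplete}
Suppose that $P$ has finite second moments and that some DAG is compatible.
\begin{itemize}
\item[(a)] An ordering of $V$ is a causal ordering of some compatible DAG if and only if no node is underdispersed given its predecessors.
\item[(b)] For every $S\subset V$, we have $\cl(S)\subset\an_G(S)$ for all compatible $G$, with equality for at least one compatible $G$.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{AppComplete}. Thus $P$ forces $j$ to be an ancestor of $k$ exactly when $j\in\cl(\{k\})$. Within this model class, neither higher moments nor independence relations can establish any further ancestor.

\section{UnderDispersion Peeling (UDP) Algorithm}
\label{SecAlg}

Conditional variances given many variables are hard to estimate. By~\eqref{EqLoss}, however, any predictor $f(X_B)$ with $\E\ell_j(X_j,f(X_B))<0$ proves underdispersion, whether or not it is correctly specified. Our algorithm searches for such predictors in a convex class.

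Fix a dictionary $Z=(Z_1,\dots,Z_D)$ of functions of $X$ that includes $1,X_1,\dots,X_p$, and fix $R>0$. Let $\mathcal F(B)$ consist of the linear combinations, with coefficients of $\ell_1$-norm at most $R$, of the entries that depend only on $X_B$. Define the score
\[
\mathcal S(j,B)=\min_{f\in\mathcal F(B)}\E\,\ell_j(X_j,f).
\]
For each $f$ the expectation is a linear function of $\Sigma=\E ZZ^{T}$.

\begin{assumption}[Moment assumption]\label{AssMom}
For a known $M$, $\max_a\E Z_a^4\le M^4$.
\end{assumption}

Given an error level $\alpha\in(0,1)$, set
\[
L=\log\frac{2D^2}{\alpha},\qquad
C_R=(1+R)^2+\max_j\frac{|\beta_{j0}|+|\beta_{j1}|}{1+\beta_{j1}},\qquad
\tau=5C_RM^2\sqrt{L/n}.
\]

\begin{algorithm}[h]
\caption{\bf UnderDispersion Peeling (UDP)}
\KwIn{$n$ i.i.d.\ samples of $X$ and a target set $S\subset V$}
\KwOut{a set $\widehat{\an}(S)$ of certified ancestors}
Step 1: Clip each dictionary value to $[-c_n,c_n]$, where $c_n=M(n/L)^{1/4}$, and let $\widehat\Sigma$ be the sample second-moment matrix of the clipped vectors\;
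Step 2: Define $\widehat{\mathcal S}(j,B)$ as $\mathcal S(j,B)$ with $\widehat\Sigma$ in place of $\Sigma$, to be computed when needed\;
Step 3: Set $H=V$\;
\While{some $j\in H\setminus S$ has $\widehat{\mathcal S}(j,H\setminus j)\ge-\tau$}{delete one such $j$ from $H$\;}
\Return{$\widehat{\an}(S)=H$}
\end{algorithm}

The score averages over $X_B$ and uses only $\mathcal F(B)$. The algorithm may therefore certify less than the population rule of Theorem~\ref{ThmComplete}.

\subsection{Computational Complexity}

Step 1 costs $O(nD^2)$. Since $\widehat\Sigma$ is positive semidefinite, each score is the minimum of a convex quadratic over an $\ell_1$-ball in at most $D$ dimensions. One target needs at most $p^2$ scores, so all pairwise ancestral relations need at most $p^3$. There is no moralization step. Such a step would not help, because one hidden confounder can make the conditional independence graph complete.

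\subsection{Statistical Guarantees}

We separate the validity of the output from its power. Only the latter needs a condition on signal strength.

\begin{assumption}[Gap assumption]\label{AssGap}
There is $\Delta>0$ such that $\mathcal S(j,\an(k)\setminus j)\le-\Delta$ for every edge $j\to k$.
\end{assumption}

Since $\E\ell_j(X_j,\mu_j)=0$, we have
\begin{equation}\label{EqGap}
\E\ell_j(X_j,f)=\E(X_j-f)^2-\E(X_j-\mu_j)^2 .
\end{equation}
The assumption thus says that a child and its other ancestors predict $X_j$ better than all the causes of $X_j$ do, hidden ones included. Example~\ref{ExLinear} verifies it for models with linear means.

\begin{theorem}[Learning ancestral relations]\label{ThmUpper}
Consider any QVF DAG model with hidden variables that satisfies Assumption~\ref{AssMom}. For every $n$, the following hold with probability at least $1-\alpha$, simultaneously for all $S\subset V$.
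\begin{itemize}
\item[(a)] $\widehat{\an}(S)\subset\an(S)$.
\item[(b)] If Assumption~\ref{AssGap} holds and $n>100\,C_R^2M^4L/\Delta^2$, then $\widehat{\an}(S)=\an(S)$.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{AppUpper}. Part (a) is uniform over graphs, mechanisms and confounders. This contrasts with the failure of uniform consistency for methods based on faithfulness~\cite{Robins}. For bounded $C_R$ and $M$ and a dictionary of polynomial size, part (b) requires $n=O(\Delta^{-2}\log p)$. It uses no degree, eigenvalue or incoherence condition. The dependence on $\Delta$ and $p$ cannot be improved.

\begin{theorem}[Lower bound]\label{ThmLower}
Let $(\beta_{j0},\beta_{j1})=(1,-1/2)$, $\mathcal X_j=\{0,1,2\}$, $Z=(1,X)$, $R=1$, $M=2$ and $0<\Delta\le1/16$. Suppose that an estimator returns the ancestral relation with probability at least $3/4$ in every QVF DAG model with hidden variables that satisfies Assumptions~\ref{AssMom} and~\ref{AssGap}. Then
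\[
n\ \ge\ \frac{\log(1+\lfloor p/2\rfloor)}{8\Delta^2}.
\]
\end{theorem}

We prove this in Appendix~\ref{AppLower}.

\section{Examples}
\label{SecEx}

The first three examples concern the hypotheses of Theorem~\ref{ThmMain}, and the last two concern Assumption~\ref{AssGap}. All are exact calculations; we report no simulations.

\begin{example}[The tail threshold is sharp]\label{ExAuto}
Let $\theta<0$ and consider Besag's auto-Poisson law~\cite{Besag}, $P(x,y)\propto e^{\theta xy}/(x!\,y!)$; see also~\cite{Bodik} on reversible Poisson pairs. Each coordinate, given that the other equals $z$, is Poisson with mean $e^{\theta z}$. Let $Y$ have the common marginal law, and put $U=(\theta Y,0)$. The model with the edge $1\to2$ and coefficient $\theta$ then has law $P$. By symmetry, so does a model with the edge $2\to1$. Both are admissible. Since $\Prob(Y=y)\propto\exp(e^{\theta y})/y!$,
\[
\frac{-\log\Prob(U_1<-t)}{t\log t}\longrightarrow\frac1{|\theta|},
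\]
which is arbitrarily large for small $|\theta|$. Hence Theorem~\ref{ThmMain}(a) becomes false if the infinite limit in the definition of light tails is replaced by any finite lower bound.
\end{example}

\begin{example}[Admissibility cannot be dropped]\label{ExCauchy}
Let $\Lambda$ be standard exponential and $\psi(t)=(1-|t|/\epsilon)_+$, which is a characteristic function. Given $\Lambda$, let $X_1\sim\mathrm{Poisson}(\Lambda)$, and independently let $W$ have characteristic function $\psi(t)e^{-\Lambda|t|}$. Then
\begin{equation}\label{EqCauchy}
\E\big[e^{it(W+X_1)};X_1=x\big]=\frac{\psi(t)e^{itx}}{(2+|t|)^{x+1}}=\frac{\psi(t)e^{-it}}{(2+\kappa(t))^{x+1}},
\qquad \kappa(t)=e^{-it}(2+|t|)-2 .
\end{equation}
Write $\kappa(t)=|t|-2it+g(t)$. Then $g(0)=g'(0)=0$, $g'$ is locally Lipschitz, and $g(-t)=\overline{g(t)}$. Let $g_\epsilon(t)=g(t)\chi(t/\epsilon)$, where $\chi$ is real, smooth, even, compactly supported and equal to $1$ on $[-1,1]$. We have $\|g_\epsilon''\|_1=O(\epsilon)$. Fourier inversion and $g_\epsilon(0)=0$ give $g_\epsilon(t)=\int(e^{itw}-1)k(w)\,dw$, where $k$ is real and bounded and $|k(w)|\le C\epsilon/w^2$.

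The Cauchy law has L\'evy density $1/(\pi w^2)$. For small $\epsilon$ the function $1/(\pi w^2)-k(w)$ is nonnegative, so $\exp\{-\Lambda(|t|+g_\epsilon(t))\}$ is a characteristic function by the L\'evy--Khintchine formula. Since $g=g_\epsilon$ on the support of $\psi$, so is $\psi(t)e^{-it}e^{-\Lambda\kappa(t)}$. Let $W'$ have this conditional law, independently of $X_1$ given $\Lambda$. By~\eqref{EqCauchy}, $(X_1,W')$ has the law of $(X_1,W+X_1)$. Thus the Poisson model with $U=(\log\Lambda,W)$ and $\theta_{21}=1$ has the same observed law as the edgeless model with $U=(\log\Lambda,W')$.
\end{example}

\begin{example}[Binomial nodes are not identifiable]\label{ExBin}
Use binomial families with $N_1$ and $N_2$ trials in~\eqref{EqGLM}, and let $\nu$ be uniform on an $(N_1+1)\times(N_2+1)$ product grid. By the Vandermonde determinant, the product laws at the grid points form a basis of the functions on the sample space. The coordinates of $P_{\Theta,\nu}$ in this basis sum to one, are continuous in $\theta_{21}$, and are positive at $\theta_{21}=0$. Hence for all small $\theta_{21}$ we have $P_{\Theta,\nu}=P_{0,\nu'}$ for some $\nu'$ on the same grid.
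\end{example}

\begin{example}[A positive gap is needed]\label{ExGap}
Let $q_j(m)=m-m^2/2$ on $\{0,1,2\}$. For $\rho\in[0,1]$ define $P_\rho$ as follows. The variable $X_1$ has probabilities $(5,6,5)/16$, the variable $X_2$ lies in $\{0,2\}$, and $\Prob(X_2=2\mid X_1=x)=(1+\rho(x-1))/2$. We have $\var(X_1)=5/8>q_1(1)$, and $\var(X_2\mid X_1)=2q_2(\E(X_2\mid X_1))$. So $1\to2$ is compatible by Lemma~\ref{LemOrder}. The predictor $f=1+\frac{5\rho}{8}(X_2-1)$ has coefficients of $\ell_1$-norm one, and
\[
\E\ell_1(X_1,f)=\Big(\frac58-\frac{25\rho^2}{64}\Big)-\frac38=\frac14-\frac{25\rho^2}{64}.
\]
For $\rho>4/5$ this is negative, so every compatible DAG contains $1\to2$. At $\rho=4/5$ the law arises from confounding alone: take $U$ uniform on $\{0,1\}$, $X_1\sim\mathrm{Bin}(2,\frac14+\frac U2)$ and $X_2=2U$.
\end{example}

\begin{example}[Linear means]\label{ExLinear}
Suppose that $\mu_j=\sum_{i\in\pa(j)}b_{ji}X_i+g_j(U)$. Let $\sigma_j^2=\E(X_j-\mu_j)^2>0$, and suppose that $\var(g_j(U))\le\kappa\sigma_j^2$ for all $j$. Put $e_j=X_j-\sum_ib_{ji}X_i-\E g_j(U)$. For an edge $j\to k$, set $c=b_{kj}\sigma_j^2/\sigma_k^2$ and $\gamma=cb_{kj}$. Then $(e_j-ce_k)/(1+\gamma)=X_j-f$, where $f$ is affine in $X_{\an(k)\setminus j}$. The noises $X_i-\mu_i$ are uncorrelated with each other and with functions of $U$. Hence $\E(e_j-ce_k)^2\le(1+2\kappa)(1+\gamma)\sigma_j^2$, and~\eqref{EqGap} gives
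\[
\E\ell_j(X_j,f)\le-\sigma_j^2\,\frac{\gamma-2\kappa}{1+\gamma}.
\]
So Assumption~\ref{AssGap} holds if every edge has signal-to-noise ratio $\gamma>2\kappa$ and $R$ is large enough to include these predictors. The gap does not depend on $p$, on the number of confounders, or on how many nodes they affect.
\end{example}

\section{Appendix}

\subsection{Proof for Theorem~\ref{ThmMain}}\label{AppMain}

We state three lemmas, deduce the theorem, and then prove the lemmas. Write $\bar Q(y;\eta)$ for the mass that $Q(\eta)$ gives to $[y,\infty)$. The constant $C$ may change from line to line.

\begin{lemma}\label{LemFam}
Each family in Table~\ref{Tab} has the following properties.
\begin{itemize}
\item[(F1)] $\sup_\eta e^{\eta x-A(\eta)}$ is locally bounded in $x>0$, and is at most $C\,\Gamma(x+1)$ for real $x\ge1$.
\item[(F2)] $\bar Q(y;\eta)\le Ce^{\eta y/2}$ for all $\eta$ and all integers $y\ge1$.
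\item[(F3)] For each compact set $I$ of parameters, $\bar Q(y;\eta)\ge e^{-C_Iy\log y}$ for $\eta\in I$ and integers $y\ge2$.
\item[(F4)] If $\sigma$ is a finite signed measure and $\int Q(\eta)\,\sigma(d\eta)=0$, then $\sigma=0$.
\end{itemize}
\end{lemma}

\begin{lemma}[Irreversibility]\label{LemIrr}
Let $(\eta,W)$ be random, and let $X\mid(\eta,W)\sim Q_1(\eta)$ and $Y\mid(\eta,W,X)\sim Q_2(W+\theta X)$ form a model~\eqref{EqGLM} with $\theta\ne0$. Suppose that $W$ has a light upper tail. If $\theta<0$, suppose also that either
\begin{itemize}
\item[(i)] $\eta$ has a light lower tail, or
\item[(ii)] $Q_2$ is Poisson and $W=W^0+\log\xi$, with $\xi$ gamma and independent of $(\eta,W^0)$.
\end{itemize}
Then there is no random triple $(\eta^*,X^*,Y^*)$ such that $(X^*,Y^*)$ has the law of $(X,Y)$ and $X^*\mid(\eta^*,Y^*)\sim Q_1(\eta^*)$.
\end{lemma}

\begin{lemma}[Rigidity]\label{LemRigid}
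Let $X\mid(\eta,W)\sim Q(\eta)$ and $X'\mid(\eta',W')\sim Q(\eta')$ for a family $Q$ in Table~\ref{Tab}, with $\E e^{\epsilon W}+\E e^{\epsilon W'}<\infty$ for some $\epsilon>0$. If $(X',W')$ has the law of $(X,W+\delta X)$, then $\delta=0$.
\end{lemma}

\begin{proof}[Proof of part (b)]
Let the common ordering be $(1,\dots,p)$, and fix $j$. Given $X_{1:j-1}$, the law of $X_j$ is the mixture of $Q_j$ over the conditional law of $\eta_j$. By (F4), the pair $(X_{1:j-1},\eta_j)$ has the same law in both models.

Put $\delta_i=\theta_{ji}-\theta'_{ji}$. Suppose that some $\delta_i$ is nonzero, and let $k<j$ be the largest such index. Subtract $\sum_i\theta'_{ji}X_i$ from $\eta_j$ and discard $X_{k+1:j-1}$. It follows that
\[
\Big(X_{1:k},\ U_j+\sum_{i\le k}\delta_iX_i\Big)\ \text{in the first model}
\quad\text{and}\quad
(X_{1:k},U'_j)\ \text{in the second}
\]
have the same law. For almost every $x$, these laws still agree after conditioning on $X_{1:k-1}=x$, and the exponential moments remain finite. After this conditioning, $\eta_k$ and $W=U_j+\sum_{i<k}\delta_ix_i$ are functions of $U$, and $X_k\mid U\sim Q_k(\eta_k)$. The same holds in the second model with $W'=U'_j$. Lemma~\ref{LemRigid} gives $\delta_k=0$, a contradiction. Hence $\Theta=\Theta'$ and $G=G'$.

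It remains to identify $\nu$. Let $f_u(x_{1:k})$ be the density of $X_{1:k}$ given $U=u$, which depends only on $u_{1:k}$. We claim that a finite signed measure $\sigma$ in the variables $u_{1:k}$ vanishes if $\int f_u(x_{1:k})\,\sigma(du)=0$ almost everywhere. For $k=1$ this is (F4). For $k>1$ and almost every $x_{1:k-1}$, (F4) shows that the $u_k$-marginal of the finite measure $f_u(x_{1:k-1})\,\sigma(du)$ vanishes. Therefore, for every Borel set $I$, the measure $\sigma(\cdot\times I)$ satisfies the hypothesis with $k-1$ in place of $k$. By induction it is zero, and so $\sigma=0$. Taking $k=p$ and $\sigma=\nu-\nu'$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (a)]
By part (b), it suffices to show that every causal ordering $\pi$ of $G'$ is a causal ordering of $G$. About the second model we use only that its kernels lie in the families $Q_j$. Parents, children and ancestors refer to $G$ unless stated otherwise.

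Suppose that $\pi$ is not a causal ordering of $G$. Let $j$ be the last node in $\pi$ that has a child earlier in $\pi$, and let $H$ consist of $j$ and its predecessors in $\pi$. No node outside $H$ has a child in $H$, so $\an(H)=H$. Among the children of $j$ in $H$, let $k$ be the first in some causal ordering of $G$, and put
\[
T=\an(k)\setminus\{j,k\}\subset H.
\]
The set $T$ contains no descendant of $j$, since otherwise some child of $j$ would be a proper ancestor of $k$. Hence $\an(T)=T$, $\pa(j)\subset T$ and $\pa(k)\subset T\cup\{j\}$.

Condition on $X_T=x_T$. In the first model this reweights $\nu$ by a function of $u_T$, which is bounded by (F1) for almost every $x_T$. Light tails are therefore preserved. So is the independence of $\xi_k$ if $k$ is a gamma--Poisson node. The pair $(X_j,X_k)$ then satisfies the hypotheses of Lemma~\ref{LemIrr} with
\[
\eta=U_j+\sum_{i\in T}\theta_{ji}x_i,\qquad W=U_k+\sum_{i\in T}\theta_{ki}x_i,\qquad\theta=\theta_{kj}.
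\]
On the other hand, $T\cup\{k\}$ precedes $j$ in $\pi$, so it contains no descendant of $j$ in $G'$. Let $\eta^*$ be the natural parameter of node $j$ in the second model. By~\eqref{EqMarkov}, $X_j\mid(\eta^*,X_k,X_T)\sim Q_j(\eta^*)$ in that model. For almost every $x_T$ this gives a triple of the kind excluded by Lemma~\ref{LemIrr}.
\end{proof}

\subsubsection{Proof for Lemma~\ref{LemFam}}

\begin{proof}
(F1) For the Poisson family, $\lambda^xe^{-\lambda}\le\int_\lambda^\infty s^xe^{-s}ds\le\Gamma(x+1)$. For the negative binomial family the supremum is at most $1$, and for the gamma family it equals $(r/(ex))^r$.

(F2) For the Poisson family, $\bar Q(y;\eta)\le\min(1,e^{\eta y}/y!)\le e^{\eta y/2}$. For the other two, Chernoff's bound gives $\bar Q(y;\eta)\le e^{\eta y/2}e^{A(\eta/2)-A(\eta)}\le2^re^{\eta y/2}$.

(F3) The mass of $[y,y+1)$ already satisfies the bound.

(F4) This is classical~\cite{Teicher}. In the Poisson case, the generating function shows that the Laplace transform of $\sigma$ in the variable $e^\eta$ vanishes on $(0,1)$. In the negative binomial case, all moments of $(1-e^\eta)^r\sigma$ in the bounded variable $e^\eta$ vanish. In the gamma case, the Laplace transform of $|\eta|^r\sigma$ in the variable $-\eta$ vanishes on $(0,\infty)$.
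\end{proof}

\subsubsection{Proof for Lemma~\ref{LemIrr}}

\begin{proof}
Suppose that such a triple exists. By (F4), $\eta^*$ has the law of $\eta$. Let $h$ and $A$ belong to the family $Q_1$. Computing the density of $\Prob(X\in dx,Y\ge y)$ in both ways and dividing by $h(x)$ gives
\begin{equation}\label{EqTwo}
a_x(y):=\E\big[e^{x\eta-A(\eta)}\,\bar Q_2(y;W+\theta x)\big]
=\E\big[e^{x\eta^*-A(\eta^*)}\,\mathbf 1(Y^*\ge y)\big].
\end{equation}
This holds for all integers $x,y\ge1$. (If $Q_1$ is gamma, both sides are continuous in $x>0$ by (F1).) Fix a compact set $\mathcal K$ of valid parameter pairs that contains $(\eta,W)$ with positive probability.

\smallskip
\emph{Case $\theta>0$.} Here $Q_2$ is Poisson. Let $x\to\infty$ and $y=\lceil e^{\theta x/2}\rceil$. Uniformly on $\mathcal K$ we have $\bar Q_2(y;W+\theta(x+1))\to1$, so $a_{x+1}(y)\ge e^{-Cx}$. By (F1), $a_{2x+1}(y)\le C(2x+1)!$. The Cauchy--Schwarz inequality, applied to the last expression in~\eqref{EqTwo}, gives
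\[
a_1(y)\ \ge\ \frac{a_{x+1}(y)^2}{a_{2x+1}(y)}\ \ge\ e^{-Cx\log x}.
\]
The first expression in~\eqref{EqTwo} gives
\[
a_1(y)\le C\big\{\Prob(W>\theta x/4)+\bar Q_2(y;\theta x/4+\theta)\big\}.
\]
The first term decays faster than $e^{-C'x\log x}$ for every $C'$, because $W$ has a light upper tail. The second is at most $(e^{1+\theta+\theta x/4}/y)^y\le e^{-y}$ for large $x$. This is a contradiction.

\smallskip
\emph{Case $\theta<0$.} We first bound the moment generating function of $W$. For every $N>0$, we have $\Prob(W>t)\le C_Ne^{-Nt\log t}$ for $t\ge1$. Also $\sup_{t>0}\{(s+1)t-Nt\log t\}\le Ne^{(s+1)/N}$. Hence for $s>0$,
\[
\E e^{sW}\le e^s+\sum_{t\ge1}e^{s(t+1)}\Prob(W>t)\le e^s\big\{1+C_N\exp(Ne^{(s+1)/N})\big\}.
\]
Let $y\to\infty$ and $m=\lceil y^2+\log^+\E e^{Wy/2}\rceil$. Since $N$ was arbitrary, $\log m=o(y)$. By (F3) on $\mathcal K$, and by (F1) and (F2),
\begin{equation}\label{EqBounds}
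a_1(y)\ge e^{-Cy\log y},\qquad a_{m+1}(y)\le C\,(m+1)!\;e^{\theta my/2}\,\E e^{Wy/2}.
\end{equation}
On the probability space of the triple, let $\Pi_y$ be the probability measure with density $e^{\eta^*-A(\eta^*)}\mathbf 1(Y^*\ge y)/a_1(y)$. Using $(m+1)!\le(m+1)^m$ and the choice of $m$, we obtain
\begin{equation}\label{EqMoment}
\Big(\int e^{m\eta^*}d\Pi_y\Big)^{1/m}=\Big(\frac{a_{m+1}(y)}{a_1(y)}\Big)^{1/m}\le e^{\theta y/2+o(y)} .
\end{equation}

Assume (i). By Markov's inequality and~\eqref{EqMoment}, $\Pi_y(\eta^*>\theta y/4)\le e^{m(\theta y/4+o(y))}\to0$. So for large $y$, (F1) and~\eqref{EqBounds} give
\[
C\,\Prob(\eta^*\le\theta y/4)\ \ge\ a_1(y)\,\Pi_y(\eta^*\le\theta y/4)\ \ge\ \tfrac12e^{-Cy\log y}.
\]
Since $\eta^*$ has the law of $\eta$, this contradicts the light lower tail.

Assume (ii). We may take $\xi$ to have rate one. Let $b=1/\operatorname{ess\,sup}e^{W^0}\in[0,\infty)$. The numbers $a_x(y)$ are the tails of a finite measure on the nonnegative integers with generating function
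\[
s\mapsto\E\big[e^{x\eta-A(\eta)}\exp\{(s-1)\,\xi\,e^{W^0+\theta x}\}\big].
\]
Integrating out $\xi$ shows that this is finite for $0<s<r_x$ and infinite for $s>r_x$, where $r_x=1+be^{-\theta x}$. Hence $\limsup_ya_x(y)^{1/y}=1/r_x$. The Cauchy--Schwarz inequality gives $a_2(y)^2\le a_1(y)a_3(y)$, so
\[
0\ \ge\ r_1r_3-r_2^2=be^{-\theta}(1-e^{-\theta})^2 .
\]
Thus $b=0$ and $r_2=1$. But Jensen's inequality and~\eqref{EqMoment} give $a_2(y)=a_1(y)\int e^{\eta^*}d\Pi_y\le Ce^{\theta y/2+o(y)}$, so $r_2>1$. This is a contradiction.
\end{proof}

\subsubsection{Proof for Lemma~\ref{LemRigid}}

We use Carlson's theorem~\cite[\S5.81]{Titchmarsh}: if $F$ is holomorphic on $\operatorname{Re}z\ge0$, satisfies $|F(z)|\le Ce^{c|z|}$ there for some $c<\pi$, and vanishes at $0,1,2,\dots$, then $F\equiv0$.

\begin{proof}
Suppose that $\delta\neq0$. For real $t$ and $\operatorname{Re}z>0$, define
\[
\Psi(z,t)=\E\big[e^{z\eta-A(\eta)}e^{itW}\big],\qquad
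\widetilde\Psi(z,t)=\E\big[e^{z\eta'-A(\eta')}e^{itW'}\big].
\]
By (F1), both functions are holomorphic in $z$, and both are bounded by $C\,\Gamma(\operatorname{Re}z+1)$ on $\operatorname{Re}z\ge1$. The equality of laws gives
\begin{equation}\label{EqInt}
\widetilde\Psi(x,t)=e^{it\delta x}\,\Psi(x,t),\qquad x=1,2,\dots,
\end{equation}
where in the gamma case we also use continuity in $x$.

Fix $t$ such that $t\delta$ is not an odd multiple of $\pi$. Let $\phi\in(-\pi,\pi)$ satisfy $\phi\equiv t\delta\pmod{2\pi}$, and put
\[
F(z)=\frac{e^{-i\phi z/2}\,\widetilde\Psi(z,t)-e^{i\phi z/2}\,\Psi(z,t)}{\Gamma(z+1)} .
\]
By~\eqref{EqInt}, $F$ vanishes at the positive integers. For $z=a+ib$ with $a\ge1$, the product formula for $\Gamma$ gives
\[
\Big|\frac{\Gamma(a+1)}{\Gamma(z+1)}\Big|^2=\prod_{n\ge1}\Big(1+\frac{b^2}{(a+n)^2}\Big)\le\frac{\sinh\pi b}{\pi b}\le e^{\pi|b|}.
\]
Hence $|F(z)|\le Ce^{(\pi+|\phi|)|b|/2}$, and $(\pi+|\phi|)/2<\pi$. Carlson's theorem, applied to $F(z+1)$, shows that $F\equiv0$. At $z=3/2$ this reads $\widetilde\Psi(\frac32,t)=e^{3i\phi/2}\,\Psi(\frac32,t)$.

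Now define
\[
F_\pm(t)=\widetilde\Psi(\tfrac32,t)\pm e^{3it\delta/2}\,\Psi(\tfrac32,t).
\]
If $t\delta\in(-\pi,\pi)$, then $\phi=t\delta$ and $F_-(t)=0$. If $t\delta\in(\pi,3\pi)$, then $\phi=t\delta-2\pi$ and $F_+(t)=0$. For $-\epsilon\le\operatorname{Im}t\le0$ we have $|e^{itW}|\le1+e^{\epsilon W}$, and likewise for $W'$. So $F_+$ and $F_-$ extend continuously to this strip and are holomorphic in its interior. Each vanishes on an interval of the boundary. By Schwarz reflection and the identity theorem, both vanish identically. Therefore $0=F_+(0)-F_-(0)=2\,\E e^{3\eta/2-A(\eta)}$, which is impossible.
\end{proof}

\subsection{Proof for Theorem~\ref{ThmComplete}}\label{AppComplete}

We first isolate the combinatorics of peeling, which is the standard shelling argument for antimatroids~\cite{Korte}. Consider any relation ``$B$ blocks $j$'', defined for $B\subset V\setminus j$, that is preserved when $B$ is enlarged. Peeling with target $S$ starts from $H=V$ and deletes nodes $j\in H\setminus S$ that $H\setminus j$ does not block, until there are none.

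\begin{lemma}\label{LemPeel}
The output of peeling does not depend on the order of deletions. Suppose that every set that blocks a node contains one of its descendants in a DAG $G$. Then the output is contained in $\an_G(S)$. If in addition $\an_G(k)\setminus j$ blocks $j$ for every edge $j\to k$, then the output equals $\an_G(S)$.
\end{lemma}

\begin{proof}
Call $H\supset S$ \emph{stuck} if $H\setminus j$ blocks $j$ for all $j\in H\setminus S$. The output is stuck. No element of a stuck set is ever deleted, because the first one to be deleted would be blocked at that moment. So the output is the largest stuck set.

Suppose that a stuck set $H$ is not contained in $\an_G(S)$. Let $j$ be the last element of $H\setminus\an_G(S)$ in a causal ordering. Its descendants come later and lie outside $\an_G(S)$, so none is in $H$. Then $H\setminus j$ does not block $j$, a contradiction.

Finally, each $j\in\an_G(S)\setminus S$ has a child $k$ with $\an_G(k)\subset\an_G(S)$. Under the last hypothesis, $\an_G(S)$ is therefore stuck.
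\end{proof}

The next lemma constructs hidden variables. It uses the martingale of Bass's embedding~\cite{Bass}.

\begin{lemma}\label{LemOrder}
Let $P$ be a law on $\prod_j\mathcal X_j$ with finite second moments. If no node is underdispersed given its predecessors in an ordering $\pi$, then the complete DAG with ordering $\pi$ is compatible.
\end{lemma}

\begin{proof}
For a law $J$ on $\mathcal X_j$ with mean $m$ and finite variance $v$, put $s(J)=v-q_j(m)$. We show that if $s(J)\ge0$, then $J$ is a mixture of laws with $s=0$.

Let $\omega$ be a standard Brownian motion, $\Phi$ the standard normal distribution function, and $F^{-1}$ the quantile function of $J$. Then $Y=F^{-1}(\Phi(\omega_1))$ has law $J$. For $t\in[0,1]$ let $J_t$ be the image of $N(\omega_t,1-t)$ under $F^{-1}\circ\Phi$. This is the conditional law of $Y$ given the path up to time $t$. Its first two moments are Brownian martingales and are almost surely continuous on $[0,1]$, so $t\mapsto s(J_t)$ is continuous. We have $s(J_0)\ge0$ and $s(J_1)=-q_j(Y)\le0$. Hence the first zero $\zeta$ of $s(J_t)$ is a stopping time in $[0,1]$. Optional stopping gives $\E J_\zeta=J$. The random law $J_\zeta$ is almost surely carried by $\mathcal X_j$, and it is jointly measurable in $(J,\omega)$.

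Now take $\pi=(1,\dots,p)$, and let $U$ consist of independent Brownian motions $\omega^1,\dots,\omega^p$. Define $K_j(\cdot\mid x_{1:j-1},U)$ to be the law $J_\zeta$ built from $\omega^j$ and $J=P(X_j\in\cdot\mid X_{1:j-1}=x_{1:j-1})$. Since $\omega^j$ is independent of $X_{1:j-1}$, the conditional law of $X_j$ given $X_{1:j-1}$ is $J$. By induction the model has law $P$, and its kernels almost surely satisfy the QVF constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmComplete}]
Part (a) follows from Proposition~\ref{PropUnder} and Lemma~\ref{LemOrder}.

For (b), say that $B$ blocks $j$ if $j$ is underdispersed given $B$. Proposition~\ref{PropUnder} and Lemma~\ref{LemPeel} give $\cl(S)\subset\an_G(S)$ for every compatible $G$. In particular $\cl(\emptyset)=\emptyset$. Peel from $V$ down to $\cl(S)$. These deletions are also allowed for the empty target, so they can be continued until no node remains. Let $\pi$ list the nodes in reverse order of deletion. No node is underdispersed given its predecessors, so the complete DAG $G$ with ordering $\pi$ is compatible. The set $\cl(S)$ is an initial segment of $\pi$ that contains $S$. Hence $\an_G(S)\subset\cl(S)$.
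\end{proof}

\subsection{Proof for Theorem~\ref{ThmUpper}}\label{AppUpper}

\begin{proof}
We use the usual truncation argument (see, e.g.,~\cite{Fan}). Let $\widetilde Z_a$ be the clipped variables. Then
\[
|Z_aZ_b-\widetilde Z_a\widetilde Z_b|\le|Z_aZ_b|\,(Z_a^2+Z_b^2)/c_n^2 .
\]
By H\"older's inequality, the bias of $\widehat\Sigma_{ab}$ is at most $2M^4/c_n^2=2M^2\sqrt{L/n}$. The product $\widetilde Z_a\widetilde Z_b$ has variance at most $M^4$ and lies within $2c_n^2$ of its mean. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
\[
|\widehat\Sigma_{ab}-\E\widehat\Sigma_{ab}|\le\sqrt{\frac{2M^4L}{n}}+\frac{4c_n^2L}{3n}\le3M^2\sqrt{L/n}.
\]
A union bound gives $\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|\le5M^2\sqrt{L/n}$ with probability at least $1-\alpha$. For $f\in\mathcal F(B)$, the quantity $\E\ell_j(X_j,f)$ is a linear combination of entries of $\Sigma$ whose coefficients have $\ell_1$-norm at most $C_R$. On this event, therefore,
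\[
|\widehat{\mathcal S}(j,B)-\mathcal S(j,B)|\le\tau\qquad\text{for all }j\text{ and }B .
\]

Say that $B$ blocks $j$ if $\widehat{\mathcal S}(j,B)<-\tau$. This relation is preserved when $B$ is enlarged. If $B$ blocks $j$, then $\mathcal S(j,B)<0$. By~\eqref{EqLoss}, $j$ is then underdispersed given $B$, and so $B$ contains a descendant of $j$. Lemma~\ref{LemPeel} gives (a).

Under the hypotheses of (b) we have $2\tau<\Delta$. Every edge $j\to k$ then satisfies $\widehat{\mathcal S}(j,\an(k)\setminus j)\le-\Delta+\tau<-\tau$, and Lemma~\ref{LemPeel} gives equality.
\end{proof}

\subsection{Proof for Theorem~\ref{ThmLower}}\label{AppLower}

\begin{proof}
In Example~\ref{ExGap} choose $\rho^2=(16+64\Delta)/25$, so that the edge has score at most $-\Delta$. Then $0<\rho-4/5\le8\Delta/5$ and $1-\rho^2\ge1/5$. The laws $P_{4/5}$ and $P_\rho$ have the same first marginal, and direct calculation gives
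\[
\chi^2(P_{4/5}\,\|\,P_\rho)=\frac58\cdot\frac{(\rho-4/5)^2}{1-\rho^2}\le8\Delta^2 .
\]
Form $m=\lfloor p/2\rfloor$ independent pairs of nodes, and set a leftover node equal to zero. In model $0$ every pair has an edge and law $P_\rho$. In model $i\in\{1,\dots,m\}$, the $i$th pair is replaced by the edgeless model with law $P_{4/5}$. All these models satisfy both assumptions.

Let $\Prob_i$ be the law of the sample in model $i$, and let $\bar\Prob=m^{-1}\sum_{i\ge1}\Prob_i$. The estimator returns the ancestral relation of model $0$ with probability at least $3/4$ under $\Prob_0$, and at most $1/4$ under $\bar\Prob$. The total variation distance is thus at least $1/2$, which forces $\chi^2(\bar\Prob\,\|\,\Prob_0)\ge1$. The likelihood ratios $d\Prob_i/d\Prob_0$ are independent under $\Prob_0$, so
\[
1\le\chi^2(\bar\Prob\,\|\,\Prob_0)\le\frac{(1+8\Delta^2)^n-1}{m}.
\]
Hence $8n\Delta^2\ge\log(1+m)$.
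\end{proof}

\end{document}
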